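# TREE MOMENTS AND SHARP DIMENSION THRESHOLDS FOR CENSORED DATA WITH GAUSSIAN COVARIATES AND NO SPARSITY

Claude

*Autonomous unpublished manuscript*

Dimension reduction methods for censored data estimate a central subspace first and the survival function second. Without sparsity, the first step fails once the number of covariates $p$ is much larger than the sample size $n$. This paper determines what can still be learned. To every tree we attach a moment of the covariates and the double-sliced response. Under a moment bound on the covariates, trees with $k$ edges are estimable when $p\ll n^{1+1/k}$. Our main result is a converse. Take two models of fixed dimension whose tree moments agree up to $k$ edges, and hide them along unknown directions among standard normal covariates. Then no test distinguishes them when $p\gg n^{1+1/(k+1)}$. The relevant predictors need only have a density dominated by a multiple of the normal density, and the response is unrestricted. This gives an infinite sequence of sharp thresholds $n^2,n^{3/2},n^{4/3},\dots$. Strictly between consecutive thresholds, we find the exact limit of the minimax risk for a survival probability, for Gaussian covariates with unknown well-conditioned covariance and multi-index models with bounded hazards and Lipschitz survival functions. For standard normal covariates, we also find the largest structural dimension that the data can certify.

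*Key words and phrases.* Central subspace, censored data, double slicing, inverse regression, minimax risk, phase transition.

## 1. Introduction.

Survival studies often record far more covariates than subjects. Let $T$ be an event time, $C$ a censoring time and $\mathbf X\in\mathbb R^p$ a covariate vector. Follow-up ends at time 1. We observe $n$ independent copies of $(\mathbf X,W)$, where
$$W=(Y,\delta),\qquad Y=\min(T,C,1),\qquad \delta=I\{T\le \min(C,1)\}.$$
Sufficient dimension reduction replaces parametric models by the assumptions
$$T\perp\!\!\!\perp C\mid \mathbf X,\qquad (T,C)\perp\!\!\!\perp \mathbf X\mid \Gamma^T\mathbf X,\tag{1.1}$$
where $\Gamma$ is a $p\times d$ matrix with orthonormal columns and $d$ is fixed. Conditionally independent times that follow Cox, accelerated failure time or transformation models satisfy (1.1).

Ding, Qian and Wang (2020) developed this framework for $p\gg n$. They estimate the span of $\Gamma$ from the means of $\mathbf X$ within slices of $(Y,\delta)$, and then use local Kaplan–Meier estimators. Their theory requires $\Gamma$ to be sparse, or at a vanishing distance from a sparse matrix. Without such a restriction, the span cannot be estimated uniformly consistently unless $p=o(n)$ (Lin et al. (2021)).

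Many quantities of interest do not depend on the orientation of $\Gamma$. Examples are the survival probability $P(T>t)$, the spread of individual risks and the structural dimension. They may remain estimable when $\Gamma$ is not. The covariates cannot simply be dropped, because the ordinary Kaplan–Meier estimator is biased under covariate-dependent censoring.

Our first aim is to describe all the information that the data carry when $p$ is polynomially larger than $n$. The answer is simplest when $\mathbf X$ is standard normal and the slice means of $\mathbf Z=\Gamma^T\mathbf X$ span $\mathbb R^d$. Write $a\ll b$ for $a/b\to0$.

| Range of $p$ | What the data determine, up to a rotation of $\mathbf Z$ |
|---|---|
| $n^2\ll p$ | the law of $W$ only |
| $n^{3/2}\ll p\ll n^2$ | also $\mathrm E(\mathbf Z\mid W)$ |
| $n^{4/3}\ll p\ll n^{3/2}$ | also $\mathrm E(\mathbf Z\mathbf Z^T\mid W)$ |
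| $n^{1+1/(k+1)}\ll p\ll n^{1+1/k}$ | the law of $W$ and the moments of $\mathbf Z$ given $W$ up to order $k$ |

In each row, two fixed models that agree on the listed quantities are asymptotically indistinguishable. If the slice means do not span $\mathbb R^d$, the same holds with inverse moments replaced by moments indexed by trees. Our second aim is to use this description to find the best possible inference on the survival probability and the structural dimension.

## 2. Related work and contribution.

Sliced inverse regression is due to Li (1991), its second-moment counterpart to Cook and Weisberg (1991), and double slicing to Li, Wang and Chen (1999). Zeng (2004) and Sun et al. (2019) treat covariate-dependent censoring for fixed $p$, through working models and estimating equations respectively.

Several authors estimate functionals without estimating the regression coefficients. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) study explained variance in linear models. That literature contains the threshold $n^2$ for known covariance, and impossibility for unknown covariance when $p\ge n^{1+\epsilon}$. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) treat missing-data functionals with known links when $p\asymp n$. In the same regime, Sawaya, Uematsu and Imaizumi (2024) estimate a monotone single-index link by deconvolution. The hierarchies of Damian et al. (2024), Troiani et al. (2024) and Damian, Lee and Bruna (2025) concern a different question, the recovery of $\Gamma$ by efficient algorithms when $n\gtrsim p$.

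Our main contribution is Theorem 4.2. It applies to all tests, and with Theorem 4.1 it gives the exact threshold for each pair of fixed models that some tree separates. To our knowledge, no such classification has been published, even for uncensored single-index models. The difficulty is that both hypotheses contain a detectable signal, so neither is close to the model in which $W$ is independent of $\mathbf X$. We handle this with an inequality for the Fisher information of an arbitrary mixture of i.i.d. samples (Lemma B.1).

Some ingredients have earlier sources. Tree statistics extend the path statistics of Kong and Valiant (2018), who also approximate $\Sigma^{-1}$ by polynomials. The subspaces $\mathcal S_j$ below extend the iterative Hessian transformation of Cook and Li (2002), and are related to the staircase subspaces of Troiani et al. (2024). The leave-out calculations follow the cavity method (Talagrand (2011)). Rush et al. (2023) compare two planted models within the class of low-degree tests. An analogous hierarchy of moments governs symmetric properties of discrete distributions (Raskhodnikova et al. (2009)).

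Section 3 defines the estimators, Section 4 states the results and Section 5 gives examples. Section 6 concludes, and the appendices contain all proofs.

## 3. Methodology.

Throughout, $k\ge0$ is a fixed integer, $n\to\infty$, and
$$J=\lceil k/2\rceil,\qquad \eta=\frac1n+\frac{p^k}{n^{k+1}}.$$

### 3.1. *Tree moments.*

Let $\mathcal W=[0,1]\times\{0,1\}$. A *labelled tree* $\tau$ is a finite tree with a bounded measurable function $f_u$ on $\mathcal W$ at each vertex $u$. Let $P$ be a law of $(\mathbf X,W)$, with $\mathbf X$ of any dimension. Place an independent copy of $(\mathbf X,W)$ at each vertex and define
$$m_\tau(P)=\mathrm E\Big\{\prod_{\text{vertices }u}f_u(W_u)\prod_{\text{edges }uv}\mathbf X_u^T\mathbf X_v\Big\}.\tag{3.1}$$
Write $P\sim_kP'$ if $m_\tau(P)=m_\tau(P')$ for all labelled trees with at most $k$ edges. Thus $P\sim_0P'$ says that $W$ has the same law under both. The *separation index* of $P$ and $P'$ is the smallest $k$ for which $P\sim_kP'$ fails.

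Suppose $\tau$ is rooted, the root has label $f$, and the subtrees attached to it are $\tau_1,\dots,\tau_r$. Define its *tree vector* $\mathbf v_\tau$ recursively by the first formula below. The second then follows from (3.1):
$$\mathbf v_\tau=\mathrm E\Big\{f(W)\,\mathbf X\prod_{i=1}^r\mathbf X^T\mathbf v_{\tau_i}\Big\},\qquad m_\tau=\mathrm E\Big\{f(W)\prod_{i=1}^r\mathbf X^T\mathbf v_{\tau_i}\Big\}.\tag{3.2}$$
The inner product $\mathbf v_\tau^T\mathbf v_\sigma$ is the moment of the tree obtained by joining the two roots. Let $\mathcal S_j(P)$ be the span of the tree vectors with at most $j$ vertices, with $\mathcal S_0=\{0\}$.

A *slice* is the indicator of $I\times\{l\}$, where $l\in\{0,1\}$ and $I$ is a dyadic interval $[a,b)\subset[0,1]$ or the point $\{1\}$. For a given tree shape, (3.1) integrates $\prod_uf_u$ against a finite signed measure. Slice labels therefore determine $\sim_k$, and in the same way they suffice to span $\mathcal S_j$.

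To estimate a tree with $e$ edges, split the sample into $e+1$ groups of size $\lfloor n/(e+1)\rfloor$, one for each vertex. In (3.2), replace each expectation by the average over the group of that vertex. Call the result $\hat m_\tau$. For a fixed tree it takes $O(np)$ operations.

REMARK 3.1. For standardized covariates, $\mathcal S_1$ is the space found by double slicing with arbitrarily fine slices. Stars give higher inverse moments within $\mathcal S_1$. Deeper trees reach directions that the slice means miss.

### 3.2. *Estimation of a survival probability.*

Fix $t_0\in(0,1]$ and let $\psi=P(T>t_0)$. Let $\mathcal M_p$ be the class of models with $p$ covariates defined in Section 4.2, and put $D=d(J+1)$. By Proposition A.2, each model in $\mathcal M_p$ is $k$-equivalent to a model in $\mathcal M_D$ with the same $\psi$.

List the slice-labelled trees with at most $k$ edges as $\tau_1,\tau_2,\dots$, and set
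$$\hat{\mathcal C}=\Big\{P\in\mathcal M_D:\ \sum_j2^{-j}\,|\hat m_{\tau_j}-m_{\tau_j}(P)|\le\eta^{1/4}\Big\}.\tag{3.3}$$
Let $\hat I$ be the smallest interval containing $\psi(P)$ for all $P\in\hat{\mathcal C}$, with $\hat I=[0,1]$ if $\hat{\mathcal C}$ is empty. The estimator $\hat\psi$ is the midpoint of $\hat I$.

### 3.3. *Estimation of the structural dimension.*

Let $k\ge1$. List the rooted slice-labelled trees with at most $J$ vertices, and keep the first $\lceil\eta^{-1/8}\rceil$. Each entry of the Gram matrix of their tree vectors is a tree moment with at most $2J-1\le k$ edges. Estimate the entries as in Section 3.1. Let $\hat d$ be the number of singular values of the estimated matrix that exceed $\eta^{1/4}$.

## 4. Theoretical results.

### 4.1. *The thresholds.*

A *core* is a law $P$ of $(\mathbf Z,W)$ on $\mathbb R^D\times\mathcal W$, where in this subsection $D$ is any fixed integer. A *frame* is a matrix with orthonormal columns. The *embedding* of $P$ along a $p\times D$ frame $\Theta$ is the law of $(\mathbf X,W)$ with
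$$\mathbf X=\Theta\mathbf Z+(I_p-\Theta\Theta^T)\boldsymbol\xi,\tag{4.1}$$
where $\boldsymbol\xi\sim N(0,I_p)$ is independent of $(\mathbf Z,W)$. Let $\mathbb P_{n,p}$ be the law of $n$ observations from (4.1) when $\Theta$ is drawn once, uniformly at random. We use two conditions, with $K\ge1$.

(A1) $\mathrm E(\mathbf a^T\mathbf X)^{2k}\le K$ for every unit vector $\mathbf a$.

(A2) $\mathbf Z$ has a density that is at most $K$ times the $N(0,I_D)$ density.

Condition (A1) requires neither normality nor a known covariance. Condition (A2) with $K=1$ gives exactly the multi-index models with $\mathbf X\sim N(0,I_p)$. Larger $K$ allows, for example, any bounded density with compact support. Neither condition restricts the law of $W$ given the covariates.

THEOREM 4.1. *Assume* (A1) *and $n\ge k+1$. If $\tau$ has at most $k$ edges and its labels are bounded by 1, then $\hat m_\tau$ is unbiased and $\operatorname{Var}(\hat m_\tau)\le c\,\eta$, where $c$ depends only on $k$ and $K$.*

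THEOREM 4.2. *Let $P$ and $P'$ be cores on $\mathbb R^D\times\mathcal W$ that satisfy* (A2). *If $P\sim_kP'$, then for all $n\ge1$ and $p\ge D$,*
$$\operatorname{TV}(\mathbb P_{n,p},\mathbb P'_{n,p})\le c\Big(\frac{n^{k+2}}{p^{k+1}}+\frac np\Big)^{1/2},\tag{4.2}$$
*where $\operatorname{TV}$ is total variation distance and $c$ depends only on $D$, $K$ and $k$.*

Consider testing whether the data come from an embedding of $P$ or of $P'$, with $\Theta$ unknown. Let $r_{n,p}$ be the infimum over tests of the sum of the two worst-case error probabilities.

COROLLARY 4.1. *Let $P$ and $P'$ be fixed cores satisfying* (A2), *with separation index $k$. If $1\le k<\infty$, then*
$$r_{n,p}\to0\ \text{ when }p\ll n^{1+1/k},\qquad r_{n,p}\to1\ \text{ when }p\gg n^{1+1/k}.$$
*If $k=\infty$, then $r_{n,p}\to1$ whenever $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.*

If $\mathcal S_1(P)=\mathbb R^D$, then $k$-equivalence is the same as equality of the inverse moments up to order $k$, after a rotation (Proposition A.4). This gives the table in Section 1. In particular, when $p\gg n^{3/2}$, no method separates two fixed cores satisfying (A2) that share the law of $W$ and the inner products of their slice means.

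### 4.2. *Survival probabilities.*

Fix $d$, $\sigma_*\in(0,1]$, $L>0$, $c_0\ge0$ and a finite vector $\boldsymbol\phi$ of at least $d$ slices. Let $\mathcal M_p$ consist of the models that satisfy (1.1) and the following conditions.

(C1) $\mathbf X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and $\sigma_*I_p\preceq\Sigma\preceq I_p$.

(C2) The conditional survival functions of $T$ and $C$ are $Q(t\mid\Gamma^T\mathbf x)$ and $G(t\mid\Gamma^T\mathbf x)$. Both equal 1 at $t=0$ and have hazard rates at most $L$ on $[0,1]$. For each $t\le1$, $Q(t\mid\cdot)$ and $G(t\mid\cdot)$ are $L$-Lipschitz.

(C3) The $d$th singular value of $\mathrm E\{\Gamma^T\mathbf X\,\boldsymbol\phi(W)^T\}$ is at least $c_0$.

The case $\sigma_*=1$ corresponds to known covariance. The Lipschitz requirement is that of Ding, Qian and Wang (2020). Condition (C3) is a quantitative coverage condition, and it is void when $c_0=0$.

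With $D=d(J+1)$ and $P\in\mathcal M_D$, let $I_k(P)$ be the smallest interval containing
$$\{\psi(P'):P'\in\mathcal M_D,\ P'\sim_kP\}.$$
Let $\Delta_k$ be the largest length of these intervals. It does not depend on $n$ or $p$.

THEOREM 4.3. *Suppose $\mathcal M_D$ is nonempty and $n^{1+1/(k+1)}\ll p\ll n^{1+1/k}$, with no upper restriction if $k=0$.*

(a) *The minimax risk satisfies*
$$\inf_{\tilde\psi}\ \sup_{P\in\mathcal M_p}\mathrm E|\tilde\psi-\psi(P)|\longrightarrow\frac{\Delta_k}{2},\tag{4.3}$$
*and $\hat\psi$ attains this limit.*

(b) *The interval $\hat I$ covers $\psi$ with probability tending to one, uniformly over $\mathcal M_p$. Under embeddings of a fixed $P\in\mathcal M_D$, its endpoints converge in probability to those of $I_k(P)$. Any interval with coverage at least $1-\alpha$ over $\mathcal M_p$ contains $I_k(P)$ with $\mathbb P_{n,p}$-probability at least $1-2\alpha-o(1)$.*

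(c) *The sequence $\Delta_k$ is nonincreasing, and it tends to zero if $c_0>0$. It is positive for every $k$ if some model with $\Sigma=I$ and positive continuous hazards satisfies* (C2) *with a constant below $L$ and* (C3) *with a constant above $c_0$.*

The probability $\psi$ is identified for every $p$, yet in these ranges it behaves like a partially identified parameter with identified interval $I_k(P)$. Under both assumptions in (c), the limiting risk at $p=n^\gamma$ is a step function of $\gamma>1$ with infinitely many jumps. All jumps lie in $\{2,3/2,4/3,\dots\}$.

REMARK 4.1. The proofs of (a) and (b) use only that $\psi$ is a continuous function of $(\Gamma^T\Sigma\Gamma,Q,G)$ with values in $[0,1]$. They apply equally to the variance of the individual survival probability $Q(t_0\mid\Gamma^T\mathbf X)$.

### 4.3. *Structural dimension.*

Let $\mathcal S_{W|\mathbf X}$ be the central subspace of the observed response, which is the target of double slicing. Let $\mathcal G_p$ be the set of all laws of $(\mathbf X,W)$ with $\mathbf X\sim N(0,I_p)$.

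THEOREM 4.4. *Let $k\ge1$ and $n^{1+1/(k+1)}\ll p\ll n^{1+1/k}$. Let $P$ be a fixed core with standard normal $\mathbf Z$.*

(a) *Uniformly over $\mathcal G_p$, $\hat d\le\dim\mathcal S_{W|\mathbf X}$ with probability tending to one. Under embeddings of $P$, $\hat d=\dim\mathcal S_J(P)$ with probability tending to one.*

(b) *Suppose $\tilde d\le\dim\mathcal S_{W|\mathbf X}$ with probability at least $1-\alpha$ throughout $\mathcal G_p$. Then*
$$\mathbb P_{n,p}\{\tilde d>\dim\mathcal S_J(P)\}\le\alpha+o(1).$$

So the existence of a direction that first appears in $\mathcal S_j$ can be certified when $p\ll n^{2j/(2j-1)}$, and cannot be when $p\gg n^{2j/(2j-1)}$. Only every second threshold matters for this problem: $n^2,n^{4/3},n^{6/5},\dots$.

## 5. Examples.

### 5.1. *Departures from a Cox model.*

Let $\mathbf X$ be standard normal. Let $T$ and $C$ follow Cox models with positive continuous baseline hazards, and let the coefficient vector $\boldsymbol\beta$ of $T$ be nonzero. Then $\mathrm E(\mathbf X\mid Y=t,\delta=1)\to\boldsymbol\beta$ as $t\downarrow0$, so $\mathcal S_1\neq\{0\}$.

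By Proposition A.5, for every $k\ge1$ there is a model of the form (1.1) with a different survival probability and separation index exactly $k$. Every threshold in Corollary 4.1 therefore occurs in checking a Cox model, against an alternative that changes the survival curve.

### 5.2. *A chain of interactions.*

Let $\mathbf Z\sim N(0,I_d)$ and let $\nu$ be a law on $\mathcal W$. Let $u_1,\dots,u_d$ be bounded by 1, and centered, nonzero and orthogonal in $L^2(\nu)$. Put $s_0=1$ and $s_j=\tanh z_j$. Given $\mathbf Z=\mathbf z$, let $W$ have $\nu$-density
$$1+\frac1{2d}\sum_{j=1}^du_j(w)\,s_{j-1}s_j.$$
By symmetry, $\mathrm E\{f(W)Z_a\,q(Z_1,\dots,Z_{j-1})\}=0$ for $a>j$ and every polynomial $q$. Also $\mathrm E\{u_j(W)Z_jZ_{j-1}\}\ne0$, with $Z_0=1$. Induction shows that $\mathcal S_j$ is spanned by the first $j$ coordinate vectors. The dimension that can be certified in Theorem 4.4 is thus $\min(d,\lceil k/2\rceil)$.

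## 6. Concluding remarks.

Inverse regression is usually chosen for its computational simplicity. For dense directions and standard normal covariates, its iterated form (3.2) also attains the threshold for every pair of fixed models that can be separated when $p$ is polynomially larger than $n$. Theorems 4.1 and 4.2 use no special property of $\mathcal W$, and hold for responses in any Polish space.

We have not determined the limiting risk at the critical orders $p\asymp n^{1+1/k}$. The constants $\Delta_k$ are characterized by an optimization problem, and we give neither a closed form nor an efficient algorithm for (3.3). The lower bound uses Gaussian noise directions and a uniformly random orientation, so it does not cover sparse $\Gamma$.

## APPENDIX A: PROPOSITIONS

All laws in this appendix have finite moments of every order.

PROPOSITION A.1. *An embedding has the same tree moments as its core. If the span of a frame $V$ contains $\mathcal S_J(P)$, then the law of $(V^T\mathbf X,W)$ is $k$-equivalent to $P$.*

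PROOF. By induction in (3.2), the tree vectors of an embedding are $\Theta\mathbf v_\tau$. This gives the first claim. Likewise, the tree vectors of $(V^T\mathbf X,W)$ with at most $J$ vertices are $V^T\mathbf v_\tau$, and $VV^T\mathbf v_\tau=\mathbf v_\tau$. A tree with at most $k+1$ vertices has a centroid, whose removal leaves components with at most $\lfloor(k+1)/2\rfloor=J$ vertices. Root the tree there and apply the second formula in (3.2). ∎

PROPOSITION A.2. *If $\mathbf X\sim N(0,\Sigma)$ and $W\perp\!\!\!\perp\mathbf X\mid\Gamma^T\mathbf X$, then $\mathcal S_j\subseteq\operatorname{Span}(\Sigma\Gamma,\dots,\Sigma^j\Gamma)$. For $p\ge D=d(J+1)$, each $P\in\mathcal M_p$ is $k$-equivalent to some $P^\circ\in\mathcal M_D$ with the same $(\Gamma^T\Sigma\Gamma,Q,G)$.*

PROOF. For centered Gaussian $\mathbf X$ and any matrix $A$, $\mathrm E(\mathbf X\mid A^T\mathbf X)$ lies in $\operatorname{Span}(\Sigma A)$. Apply this in (3.2) with $A=(\Gamma,\mathbf v_{\tau_1},\dots,\mathbf v_{\tau_r})$ and use induction. For the second claim, apply Proposition A.1 to a $p\times D$ frame $V$ whose span contains the columns of $\Gamma,\Sigma\Gamma,\dots,\Sigma^J\Gamma$. The new covariance $V^T\Sigma V$ satisfies (C1), and the new index matrix is $V^T\Gamma$. ∎

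PROPOSITION A.3. *Let $P\sim_kP'$ be cores on $\mathbb R^D\times\mathcal W$. After an orthogonal transformation of $\mathbf Z$ in each, there are weights $\operatorname{wt}(a)\in\{1,\dots,J+1\}$, $a\le D$, with the following properties. For a multi-index $\beta$, put $\operatorname{wt}(\beta)=\sum_a\beta_a\operatorname{wt}(a)$. For every bounded $f$:*

(i) *$\mathrm E\{f(W)Z_a\mathbf Z^\beta\}=0$ under both laws if $\operatorname{wt}(\beta)<\operatorname{wt}(a)-1$.*

(ii) *$\mathrm E\{f(W)\mathbf Z^\beta\}$ is the same under both laws if $\operatorname{wt}(\beta)\le k$.*

PROOF. Since $2J-1\le k$, the tree vectors with at most $J$ vertices have the same inner products under $P$ and $P'$. An orthogonal transformation therefore makes these vectors equal. Choose a common orthonormal basis in which each $\mathcal S_j$, $j\le J$, is a coordinate subspace.

Let $\operatorname{wt}(a)$ be the least $j\le J$ with $\mathbf e_a\in\mathcal S_j$, or $J+1$ if there is none. Then $\mathbf e_a\perp\mathcal S_{\operatorname{wt}(a)-1}$. If $\operatorname{wt}(a)\le J$, then $\mathbf e_a$ is a linear combination of tree vectors with at most $\operatorname{wt}(a)$ vertices, and the same combination works for both laws.

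In (i), every coordinate occurring in $\beta$ has weight at most $J-1$. By (3.2) and multilinearity, $\mathrm E\{f(W)\mathbf Z\,\mathbf Z^\beta\}$ belongs to $\mathcal S_{\operatorname{wt}(\beta)+1}$, which is orthogonal to $\mathbf e_a$.

In (ii), suppose first that every coordinate occurring in $\beta$ has weight at most $J$. Then the expectation is a common linear combination of tree moments with at most $\operatorname{wt}(\beta)\le k$ edges. Otherwise $\mathbf Z^\beta=Z_a\mathbf Z^{\beta'}$ with $\operatorname{wt}(a)=J+1$ and $\operatorname{wt}(\beta')\le k-J-1\le J-1$. Both expectations then vanish by (i). ∎

PROPOSITION A.4. *Two cores are $k$-equivalent if they have the same law of $W$ and, after an orthogonal transformation, the same moments of $\mathbf Z$ given $W$ up to order $k$. The converse holds if $\mathcal S_1(P)=\mathbb R^D$.*

PROOF. Each vertex of a tree with at most $k$ edges has degree at most $k$, so (3.1) involves only these moments. The converse is trivial for $k=0$. For $k\ge1$ it follows from Proposition A.3(ii), because all weights equal 1. ∎

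PROPOSITION A.5. *Let $\mathbf Z\sim N(0,I_d)$. Given $\mathbf Z$, let $T$ and $C$ be independent, with hazards $h_T,h_C$ that are positive and continuous on $[0,1]\times\mathbb R^d$. Assume $\mathcal S_1\ne\{0\}$. For each $k\ge1$ there are models $P_x$ of the same form such that, for all small $x\ne0$, the separation index of $P_x$ and $P$ is $k$ and $\psi(P_x)\ne\psi(P)$. If $P$ satisfies* (C2) *and* (C3), *then $P_x$ does so with constants changed by $O(|x|)$.*

PROOF. Rotate so that $\mathbf e_1=\mathrm E\{f(W)\mathbf Z\}$ for a bounded $f$. Let $\chi$ be a smooth density with compact support, let $\varphi$ be the $N(0,I_d)$ density, and set $g=\varphi^{-1}\partial_1^k\chi$. Integration by parts gives $\mathrm E\{g(\mathbf Z)\mathbf Z^\beta\}=0$ for $|\beta|<k$, and $\mathrm E\{g(\mathbf Z)Z_1^k\}\ne0$.

With $H=QG$, let $P_x$ have hazards $h_T+xg/H$ and $h_C-xg/H$. They are positive for small $x$, and they leave $H$ unchanged. The conditional densities of an observed event and of a censoring before time 1 therefore change by $xg(\mathbf z)$ and $-xg(\mathbf z)$. By Proposition A.4, $P_x\sim_{k-1}P$.

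For $k\ge2$, the star with central label $\delta$ and $k$ leaves labelled $f$ has moment $\mathrm E(\delta Z_1^k)$, which changes with $x$. For $k=1$, the one-edge moment $\|\mathrm E(\delta\mathbf Z)\|^2$ is a nonconstant quadratic in $x$. Next,
$$\psi(P_x)=\mathrm E\Big[Q(t_0\mid\mathbf Z)\exp\Big\{-xg(\mathbf Z)\int_0^{t_0}\frac{dt}{H(t\mid\mathbf Z)}\Big\}\Big]$$
is strictly convex in $x$, so it differs from $\psi(P)$ for all small $x\ne0$. Under (C2), $g/H$ is bounded and Lipschitz in $\mathbf z$, uniformly in $t$. This gives the last claim. ∎

## APPENDIX B: PROOF OF THEOREM 4.2

We bound the Fisher information along the segment joining the two cores. Lemma B.1 reduces this to a question about one observation. Lemmas B.2 and B.3 answer it by showing that a coordinate of weight $j$ can be predicted only with squared correlation $O\{(n/p)^j+1/p\}$, and that weights add under products.

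### B.1. *An information inequality for mixtures.*

LEMMA B.1. *Let $O_1,O_2,\dots$ be conditionally i.i.d. given a random element $\Theta$. Let $h_i=h(\Theta,O_i)$ be square integrable with $\mathrm E(h_i\mid\Theta)=0$. Put*
$$a_N=\mathrm E\big[\{\mathrm E(h_1\mid O_{1:N})\}^2\big],\qquad \mathcal I_N=\mathrm E\Big[\Big\{\mathrm E\Big(\sum_{i\le N}h_i\,\Big|\,O_{1:N}\Big)\Big\}^2\Big].$$
*Then $\mathcal I_n\le6n\,a_{2n}$.*

PROOF. Both sequences are nondecreasing by Jensen's inequality. For $\mathcal I_N$ this uses $\mathrm E(h_i\mid O_{1:N})=0$ for $i>N$.

Fix $N\ge2$ and let $u_i=\mathrm E(h_i\mid O_{1:N})$. Define $u_1'$ like $u_1$ but omitting $O_2$, and $u_2'$ like $u_2$ but omitting $O_1$. Then $\mathrm E(u_1'u_2)=\mathrm E(u_1'h_2)=0$, and likewise $\mathrm E(u_1u_2')=0$. Given $(\Theta,O_{3:N})$, the variables $u_1'$ and $u_2'$ are i.i.d., so $\mathrm E(u_1'u_2')\ge0$. Hence
$$\mathrm E(u_1u_2)\le\mathrm E\{(u_1-u_1')(u_2-u_2')\}\le\mathrm E(u_1-u_1')^2=a_N-a_{N-1}.$$
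It follows that $\mathcal I_N\le Na_N+N^2(a_N-a_{N-1})$. Some $N\in\{n+1,\dots,2n\}$ has $a_N-a_{N-1}\le a_{2n}/n$. For this $N$, $\mathcal I_n\le\mathcal I_N\le6na_{2n}$. ∎

### B.2. *Reductions.*

Write $P_0,P_1$ for the two cores and $\gamma=N(0,I_D)$. Orthogonal transformations of $\mathbf Z$ change neither (A2) nor $\mathbb P_{n,p}$. We may therefore assume properties (i) and (ii) of Proposition A.3. From now on we use only these and (A2).

*Normal marginal.* Take $K$ to be an integer and add an isolated point $*$ to $\mathcal W$. Let $P_i^Z$ be the law of $\mathbf Z$ under $P_i$. Form a new core from $K^{-1}P_i$ by placing the remaining measure $\gamma-K^{-1}P_i^Z$ on $\{W=*\}$. Its $\mathbf Z$-marginal is $\gamma$. Properties (i) and (ii) persist, because they are linear and $\gamma$ satisfies (i): coordinate $a$ does not occur in $\beta$ there.

Among $Kn$ observations from the new core, at least $n$ have $W\ne*$ with a probability that is at least $1/2$ and does not depend on $i$ or $\Theta$. On that event, the first $n$ of them form a sample from the original embedding. The original distance is thus at most twice the new distance at sample size $Kn$. So we may assume $\mathbf Z\sim\gamma$.

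*Smoothing.* Replace $\mathbf Z$ by $s\mathbf Z+(1-s^2)^{1/2}\mathbf Z'$, where $s<1$ and $\mathbf Z'\sim\gamma$ is independent. Integrating out $\mathbf Z'$ turns a monomial into a combination of monomials that divide it, and a factor $Z_a$ of degree one is retained. Thus (i) and (ii) persist. Total variation is lower semicontinuous under weak convergence, so it suffices to prove (4.2) with a constant free of $s$.

Let $\nu$ be the common law of $W$. Now $P_i$ has a positive density $\ell_i(\mathbf z,w)$ with respect to $\gamma\otimes\nu$, which integrates to one in each argument. Let $H_\beta$ be the orthonormal Hermite polynomials. By Mehler's formula and Jensen's inequality, the coefficient of $H_\beta$ in $\ell_i(\cdot,w)$ has $L^2(\nu)$-norm at most $s^{|\beta|}$.

Fix $t\in(0,1)$ and put $\ell=(1-t)\ell_0+t\ell_1$. Call the following functions *admissible*:

- $z_a\ell$, which is assigned *order* $\operatorname{wt}(a)-1$;
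- $\ell_1-\ell_0$, which is assigned order $k+1$.

The identity $z_aH_\beta=\sqrt{\beta_a+1}\,H_{\beta+\mathbf e_a}+\sqrt{\beta_a}\,H_{\beta-\mathbf e_a}$ shows that an admissible $g$ lies in $L^2(\gamma\otimes\nu)$. Together with (i) and (ii), it shows that the Hermite coefficients $\hat g_\beta(w)$ satisfy
$$\int\hat g_\beta^2\,d\nu\le4(1+|\beta|),\qquad \hat g_\beta=0\ \text{ if }\operatorname{wt}(\beta)\text{ is less than the order of }g.\tag{B.1}$$

Below, $\Theta$ is uniform and the $O_i=(\mathbf X_i,W_i)$ come from the embedding of the core with density $\ell$. The $\mathbf X_i$ are then standard normal and independent of $\Theta$, and $\mathbf Z_i=\Theta^T\mathbf X_i$. Put
$$N=2n,\qquad\lambda=N/p,\qquad\epsilon_u=\lambda^u+1/p.$$
The symbol $\lesssim$ hides constants that depend only on $D$ and $k$. We may assume that $\lambda\le1/4$ and that $p$ exceeds any such constant, since otherwise (4.2) is trivial. For matrices, $\|\cdot\|$ is the operator norm.

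### B.3. *Geometry of the posterior.*

Let $F$ consist of $j\le m/2$ rows of a uniform $m\times D$ frame. For each fixed $q$ and all large $m$,
$$\mathrm E\|F\|^q\lesssim(j/m)^{q/2},\qquad\mathrm E(1-\|F\|)^{-q}\lesssim1,\tag{B.2}$$
with constants that also depend on $q$. To see this, write the frame as $\Xi(\Xi^T\Xi)^{-1/2}$, where $\Xi$ is standard Gaussian with row blocks $\Xi_1,\Xi_2$. Then
$$\|F\|^2\le\frac{\|\Xi_1\|_F^2}{\lambda_{\min}(\Xi^T\Xi)},\qquad 1-\|F\|^2\ge\frac{\lambda_{\min}(\Xi_2^T\Xi_2)}{\lambda_{\max}(\Xi^T\Xi)}.$$
A normalized Wishart matrix of fixed order and its inverse have bounded moments of each fixed order once the degrees of freedom are large. This proves (B.2).

Take any $N'\le N$ of the observations, and let $\mathbb X$ and $\mathbb Z$ have rows $\mathbf X_i^T$ and $\mathbf Z_i^T$. Decompose
$$\Theta=B+UA,\qquad B=\mathbb X^T(\mathbb X\mathbb X^T)^{-1}\mathbb Z,\qquad A=(I_D-B^TB)^{1/2}.\tag{B.3}$$
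Here $B$ is the projection of $\Theta$ on the row space of $\mathbb X$, and $U$ is a frame in the orthogonal complement. Given $\mathbb X$, the responses depend on $\Theta$ only through $B$. Hence $U$ is uniform in that complement, given the observations and $B$. Since $\Theta$ is independent of $\mathbb X$, (B.2) applies to $B$ with $(m,j)=(p,N')$.

Let $\Theta'=B'+U'A'$ be a second, conditionally independent draw from the posterior given these observations. Put
$$R=\Theta^T\Theta'=B^TB'+AU^TU'A'.$$
Then $\|R\|\le\|B\|\|B'\|+\|U^TU'\|$. For unit vectors $\mathbf x,\mathbf y$ we have $\|B\mathbf x\|\|B'\mathbf y\|+\|A\mathbf x\|\|A'\mathbf y\|\le1$, and therefore
$$1-\|R\|\ge(1-\|U^TU'\|)(1-\|B\|^2)^{1/2}(1-\|B'\|^2)^{1/2}.$$
Also, (B.2) applies to $U^TU'$ with $(m,j)=(p-N',D)$. Hölder's inequality now gives, for each fixed $q$,
$$\mathrm E\{\|R\|^{k+2}(1-\|R\|)^{-q}\}\lesssim\lambda^{k+2}+1/p.\tag{B.4}$$

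### B.4. *Leave-out estimates.*

Let $\boldsymbol\theta_a$ be the $a$th column of $\Theta$. For a word $\mathbf a=(a_1,\dots,a_r)$, let $\operatorname{wt}(\mathbf a)=\sum_i\operatorname{wt}(a_i)$ and
$$M(\mathbf a)=\mathrm E\big\|\mathrm E(\boldsymbol\theta_{a_1}\otimes\cdots\otimes\boldsymbol\theta_{a_r}\mid O_{1:N})\big\|_F^2,$$
with $M=1$ for the empty word. Consider the statement

$(\mathrm H_u)$: $\ M(\mathbf a)\lesssim\epsilon_u$ for every word of length at most $k+1$ and weight at least $u$.

Fix $1\le r\le\min(k+1,N)$. Let $\langle\cdot\rangle$ denote integration over $\Theta$ with respect to its posterior given $O_{r+1:N}$. Under a reference law $\mathbb Q$, let $(\Theta,O_{r+1:N})$ keep its distribution, and let $O_1,\dots,O_r$ be drawn independently from $N(0,I_p)\otimes\nu$. Define
$$\Phi(g_1,\dots,g_r)=\Big\langle\prod_{i\le r}g_i(\Theta^T\mathbf X_i,W_i)\Big\rangle,\qquad\Phi_0=\Phi(\ell,\dots,\ell).$$
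The true law of $O_{1:N}$ has density $\Phi_0$ with respect to its law under $\mathbb Q$. Bayes' formula gives
$$\mathrm E\Big\{\prod_{i\le r}f_i(\mathbf Z_i,W_i)\,\Big|\,O_{1:N}\Big\}=\frac{\Phi(f_1\ell,\dots,f_r\ell)}{\Phi_0}.\tag{B.5}$$

LEMMA B.2. (a) *$\mathbb Q(\Phi_0<1/2)\lesssim\lambda^{2k+2}$.*

(b) *Let $0\le u\le k+1$ and assume $(\mathrm H_u)$. If $g_1,\dots,g_r$ are admissible and their orders sum to at least $u$, then $\mathrm E_{\mathbb Q}\Phi(g_1,\dots,g_r)^2\lesssim\epsilon_u$.*

PROOF. (a) Apply (B.3) to $O_{r+1:N}$. Let $\Pi$ project on the orthogonal complement, which has dimension $m=p-N+r$. Let $\mathbb X_0$ have rows $\mathbf X_1^T,\dots,\mathbf X_r^T$. Under $\mathbb Q$, given $O_{1:N}$ and $B$, the matrix $\mathbb X_0\Theta$ is distributed as
$$\mathbb X_0B+SyA,\qquad S=(\mathbb X_0\Pi\mathbb X_0^T/m)^{1/2},$$
where $y/\sqrt m$ consists of $r$ rows of a uniform $m\times D$ frame. On $\{\|y\|^2<m\}$, the density of $y$ is
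$$c_m\det(I_D-y^Ty/m)^{(m-r-D-1)/2}$$
(Eaton (1989), Chapter 7). Stirling's formula gives $c_m=(2\pi)^{-rD/2}\{1+O(1/m)\}$.

Let $\rho(z)$ be the resulting density of $\mathbb X_0\Theta$ with respect to $\gamma^{\otimes r}$, and put
$$\zeta=\|\mathbb X_0B\|+\|S-I_r\|+\|A-I_D\|+p^{-1/2}.$$
Suppose $\zeta(1+\|z\|)^4$ is below a small constant. Then $y=S^{-1}(z-\mathbb X_0B)A^{-1}$ differs from $z$ by $O\{\zeta(1+\|z\|)\}$, and the Jacobian is $1+O(\zeta)$. The log density of $y$ differs from the standard normal log density by $O\{(1+\|y\|^4)/m\}$. So $|\log\rho(z)|\lesssim\zeta(1+\|z\|)^4$. Since $(1-\rho)_+\le1$, it follows that
$$\{1-\rho(z)\}_+\lesssim\zeta(1+\|z\|)^4\quad\text{for every }z.$$

Take $q=4k+4$. Given $B$, the matrix $\mathbb X_0B$ is Gaussian with entries of variance at most $\|B\|^2$. Also $\|A-I_D\|\le\|B\|^2$, and $mS^2$ is Wishart. Hence (B.2) gives $\mathrm E_{\mathbb Q}\zeta^q\lesssim\lambda^{q/2}$. Now
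$$1-\Phi_0=\Big\langle\int\{1-\rho(z)\}\prod_{i\le r}\ell(\mathbf z_i,W_i)\,\gamma(d\mathbf z_i)\Big\rangle.$$
Apply Jensen's inequality, and integrate out $W_1,\dots,W_r$, which are independent of $\rho$ under $\mathbb Q$. This yields
$$\mathrm E_{\mathbb Q}(1-\Phi_0)_+^q\le\mathrm E_{\mathbb Q}\int(1-\rho)_+^q\,d\gamma^{\otimes r}\lesssim\lambda^{q/2}.$$
Markov's inequality proves (a).

(b) Write $\Phi^2$ using two posterior draws $\Theta,\Theta'$ given $O_{r+1:N}$, and integrate out $O_{1:r}$. The Gaussian vectors $\Theta^T\mathbf X_i$ and $\Theta'^T\mathbf X_i$ have cross-covariance $R$. The Hermite expansion therefore gives
$$\mathrm E_{\mathbb Q}\Phi^2=\mathrm E\prod_{i\le r}\ \sum_{j\ge0}\int g_{i,j}(w)^TR^{\otimes j}g_{i,j}(w)\,\nu(dw).\tag{B.6}$$
Here $g_{i,j}(w)$ is a vector indexed by the words of length $j$. At a word with letter counts $\beta$, its entry is $(\beta!/j!)^{1/2}$ times the coefficient of $H_\beta$ in $g_i(\cdot,w)$.

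By (B.1), $\int\|g_{i,j}\|^2d\nu\le4(1+j)^D$. The part of the product in (B.6) of total degree $j$ in $R$ is thus at most $4^r(1+j)^{r(D+1)}\|R\|^j$ in absolute value. By (B.4), all degrees $j\ge k+2$ together contribute $O(\lambda^{k+2}+1/p)=O(\epsilon_u)$.

The remaining part is a bounded number of monomials $\prod_lR_{b_lb'_l}$, of degree at most $k+1$ and with bounded coefficients. By the second half of (B.1), a monomial occurs only if both words $\mathbf b$ and $\mathbf b'$ have weight at least $u$. Its conditional mean given $O_{r+1:N}$ is the inner product of $\langle\bigotimes_l\boldsymbol\theta_{b_l}\rangle$ and $\langle\bigotimes_l\boldsymbol\theta_{b'_l}\rangle$. The Cauchy–Schwarz and Jensen inequalities give
$$\Big|\mathrm E\prod_lR_{b_lb'_l}\Big|\le\{M(\mathbf b)M(\mathbf b')\}^{1/2}\lesssim\epsilon_u.\qquad∎$$

LEMMA B.3. *The statement $(\mathrm H_u)$ holds for $0\le u\le k+1$.*

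PROOF. Since $M\le1$, $(\mathrm H_0)$ holds. Let $u\ge1$, assume the statement for all smaller values, and take a word $\mathbf a$ of length $r\le k+1$ and weight at least $u$.

Apply (B.3) to all $N$ observations. Expand $\bigotimes_j(B+UA)\mathbf e_{a_j}$ and average over $U$. Terms with one factor $U$ vanish. The average of a term with two or more such factors has squared norm at most $\mathrm E\|U^TU'\|^2\lesssim1/p$. Hence
$$M(\mathbf a)\lesssim\mathrm E\Big\|\mathrm E\Big(\bigotimes_jB\mathbf e_{a_j}\,\Big|\,O_{1:N}\Big)\Big\|_F^2+\frac1p.$$
The norm on the right is at most 1. The smallest singular value of $\mathbb X$ is below $\sqrt p-\sqrt N-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek (2001), Theorem II.13). So, except with probability $e^{-p/32}$, the observed matrix $\mathbb X^T(\mathbb X\mathbb X^T)^{-1}$ has squared norm at most $16/p$. Therefore
$$M(\mathbf a)\lesssim p^{-r}\sum_{i_1,\dots,i_r\le N}\mathrm E\Big[\Big\{\mathrm E\Big(\prod_jZ_{i_j,a_j}\,\Big|\,O_{1:N}\Big)\Big\}^2\Big]+\frac1p.\tag{B.7}$$

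There are $O(N^{r-1})$ tuples with a repeated index, and each summand is bounded. They contribute $O(1/p)$. By exchangeability, every other tuple may be taken to be $(1,\dots,r)$.

Put $u'=\max(u-r,0)<u$. The functions $z_{a_j}\ell$ are admissible, and their orders sum to $\operatorname{wt}(\mathbf a)-r\ge u'$. By (B.5) and Lemma B.2(b), the event $\{\Phi_0\ge1/2\}$ contributes at most $2\,\mathrm E_{\mathbb Q}\Phi^2\lesssim\epsilon_{u'}$ to the summand.

The true probability of $\{\Phi_0<1/2\}$ is at most its $\mathbb Q$-probability. The conditional expectation in (B.7) has a bounded fourth moment. By the Cauchy–Schwarz inequality and Lemma B.2(a), this event contributes $O(\lambda^{k+1})=O(\epsilon_{u'})$. Thus
$$M(\mathbf a)\lesssim\lambda^r\epsilon_{u'}+1/p\lesssim\epsilon_u.\qquad∎$$

### B.5. *Completion of the proof.*

Let $h=(\ell_1-\ell_0)/\ell$ and $h_i=h(\mathbf Z_i,W_i)$. Then $\mathrm E(h_i\mid\Theta)=0$ and $|h|\le1/t_*$, where $t_*=\min(t,1-t)$. Take $r=1$ and $\Phi=\Phi(\ell_1-\ell_0)$, so that $|\Phi|/\Phi_0\le1/t_*$. By (B.5) and Lemmas B.2 and B.3,
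$$a_{2n}=\mathrm E_{\mathbb Q}\frac{\Phi^2}{\Phi_0}\le2\,\mathrm E_{\mathbb Q}\Phi^2+\frac1{t_*}\big\{\mathrm E_{\mathbb Q}\Phi^2\cdot\mathbb Q(\Phi_0<1/2)\big\}^{1/2}\lesssim\frac{\epsilon_{k+1}}{t_*}.$$

The density of $O_{1:n}$ with respect to $\{N(0,I_p)\otimes\nu\}^{\otimes n}$ is $\Lambda_t=\mathrm E_\Theta\prod_{i\le n}\ell(\Theta^T\mathbf X_i,W_i)$. It is a polynomial in $t$, and
$$\frac{\partial_t\Lambda_t}{\Lambda_t}=\mathrm E\Big(\sum_{i\le n}h_i\,\Big|\,O_{1:n}\Big).$$
By the Cauchy–Schwarz inequality and Lemma B.1,
$$2\operatorname{TV}\le\int_0^1\|\partial_t\Lambda_t\|_{L^1}\,dt\le\int_0^1(6na_{2n})^{1/2}\,dt\lesssim(n\epsilon_{k+1})^{1/2}\int_0^1t_*^{-1/2}\,dt.$$
The last integral is finite, and $n\epsilon_{k+1}\lesssim n^{k+2}/p^{k+1}+n/p$. This proves (4.2). ∎

## APPENDIX C: PROOFS OF THE OTHER RESULTS

PROOF OF THEOREM 4.1. Let $\kappa$ be the product inside (3.1), and let $n_0$ be the group size. By multilinearity, $\hat m_\tau$ is the average of $\kappa$ over all choices of one observation from each group. It is therefore unbiased. Classifying pairs of choices by the set $S$ of vertices at which they coincide gives
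$$\operatorname{Var}(\hat m_\tau)\le\sum_{S\ne\emptyset}n_0^{-|S|}\,\mathrm E\big[\{\mathrm E(\kappa\mid O_u,u\in S)\}^2\big].$$

Fix $S$ and root the tree at a vertex of $S$. Working from the leaves, attach to each nonroot vertex $u$ the vector
$$\mathbf V_u=f_u(W_u)\,\mathbf X_u\prod_{v\text{ child of }u}\mathbf X_u^T\mathbf V_v,$$
integrated over $O_u$ if $u\notin S$. The vectors at the children are independent of each other and of $O_u$. By (A1) and Hölder's inequality,
$$\mathrm E\|\mathbf V_u\|^2\le Kp\prod_v\mathrm E\|\mathbf V_v\|^2\ \ (u\in S),\qquad\|\mathbf V_u\|^2\le K\prod_v\|\mathbf V_v\|^2\ \ (u\notin S).$$
The first bound sums over the $p$ coordinates of $\mathbf X_u$. The second takes the supremum of $\mathbf a^T\mathbf V_u$ over unit vectors $\mathbf a$.

At the root the leading factor $\mathbf X_u$ is absent, so no factor $p$ arises there. The term for $S$ is thus $O(p^{|S|-1}/n^{|S|})$, which is $O(\eta)$ because $1\le|S|\le k+1$. ∎

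PROOF OF COROLLARY 4.1. Embeddings of cores satisfying (A2) satisfy (A1) uniformly in $p$ and $\Theta$. If $p\ll n^{1+1/k}$, then by Theorem 4.1 and Proposition A.1 a separating tree gives a consistent test. In the other direction, $r_{n,p}\ge1-\operatorname{TV}(\mathbb P_{n,p},\mathbb P'_{n,p})$. Apply Theorem 4.2 with $k-1$ in place of $k$, or with an integer larger than $1/\epsilon$ if the index is infinite. ∎

PROOF OF THEOREM 4.3. Parametrize $\mathcal M_D$ by $(\Sigma,\Gamma,Q,G)$, with locally uniform convergence for $Q$ and $G$ on $[0,1]\times\mathbb R^d$. Conditional slice probabilities have the form $-\int_IG\,dQ$, $-\int_IQ\,dG$ or $Q(1)G(1)$. They are continuous in the parameter by the Helly–Bray theorem. By dominated convergence, so are $\psi$, the slice-labelled tree moments and the matrix in (C3). The Arzelà–Ascoli theorem now shows that $\mathcal M_D$ is compact.

The moments in (3.3) are uniformly bounded. Hence
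$$\varrho(P,P')=\sum_j2^{-j}|m_{\tau_j}(P)-m_{\tau_j}(P')|$$
is continuous, and it vanishes exactly when $P\sim_kP'$. By compactness, $\Delta_k$ and the endpoints of $I_k(P)$ are attained, and
$$\max\{|\psi(P)-\psi(P')|:\varrho(P,P')\le x\}\downarrow\Delta_k\quad\text{as }x\downarrow0.\tag{C.1}$$
Similarly, for fixed $P$, the extreme values of $\psi$ over $\{P':\varrho(P,P')\le x\}$ tend to the endpoints of $I_k(P)$.

*Upper bounds in* (a) *and* (b). Let $P\in\mathcal M_p$, and take $P^\circ$ from Proposition A.2. By Theorem 4.1 and Markov's inequality, with probability $1-O(\eta^{1/4})$ the set $\hat{\mathcal C}$ contains the whole equivalence class of $P^\circ$. Its $\varrho$-diameter is always at most $2\eta^{1/4}$, and $\eta\to0$. Together with (C.1) and the sentence after it, this proves the claims about $\hat I$. It also bounds the worst-case risk of $\hat\psi$ by $\Delta_k/2+o(1)$.

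*Lower bounds in* (a) *and* (b). Members of $\mathcal M_D$ satisfy (A2) with $K=\sigma_*^{-D/2}$, and their embeddings belong to $\mathcal M_p$. Take a pair attaining $\Delta_k$. Every estimator has worst-case risk at least $\Delta_k(1-\operatorname{TV})/2$, and $\operatorname{TV}\to0$ by Theorem 4.2. For (b), apply Theorem 4.2 to $P$ and to models attaining the two endpoints of $I_k(P)$. Each endpoint is covered with $\mathbb P_{n,p}$-probability at least $1-\alpha-o(1)$.

*Part* (c). Monotonicity follows from Proposition A.2. Positivity follows from Proposition A.5 with $k+1$ in place of $k$.

Now let $c_0>0$, and let $P_k,P_k'$ attain $\Delta_k$. Pass to a subsequence along which $(\Omega,Q,G)$ converges for both, where $\Omega=\Gamma^T\Sigma\Gamma$. In any model, put $\mathbf Z=\Gamma^T\mathbf X$ and $\Psi=\mathrm E\{\mathbf X\boldsymbol\phi(W)^T\}$, and define
$$\mathbf U=\Psi^T\Sigma^{-1}\mathbf X=\mathrm E\{\boldsymbol\phi(W)\mathbf Z^T\}\,\Omega^{-1}\mathbf Z,\qquad\mathbf U_j=\Psi^T\sum_{i<j}(I-\Sigma)^i\mathbf X.$$
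The second expression for $\mathbf U$ uses $\mathrm E(\mathbf X\mid\mathbf Z)=\Sigma\Gamma\Omega^{-1}\mathbf Z$. It shows that the joint moments of $\mathbf U$ and the slices depend continuously on $(\Omega,Q,G)$ alone.

The columns of $\Sigma^i\Psi$ are tree vectors of paths with $i+1$ vertices. So for each slice $f$, the moment $\mathrm E\{f(W)\mathbf U_j^\beta\}$ agrees under $P_k$ and $P_k'$ once $k\ge j|\beta|$. The vector $\mathbf U-\mathbf U_j$ is centered Gaussian with covariance $O\{(1-\sigma_*)^{2j}\}$, uniformly over all models. Let $k\to\infty$ and then $j\to\infty$. The two limit models have the same $\mathrm E\{f(W)\mathbf U^\beta\}$ for all $f$ and $\beta$. Since $\mathbf U$ has Gaussian tails, they have the same law of $(\mathbf U,W)$.

By (C3), $\mathbf U$ is an injective linear function of $\mathbf Z$, so $T\perp\!\!\!\perp C\mid\mathbf U$. Consequently
$$\psi=\mathrm E\exp\Big\{-\int_0^{t_0}\frac{P(Y\in dt,\delta=1\mid\mathbf U)}{P(Y\ge t\mid\mathbf U)}\Big\}$$
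is the same in both limits. Thus $\Delta_k\to0$ along the subsequence, and by monotonicity along the whole sequence. ∎

PROOF OF THEOREM 4.4. (a) By Theorem 4.1, the estimated Gram matrix has mean squared Frobenius error $O(\eta^{3/4})$. Its operator-norm error is therefore at most $\eta^{1/4}$ with probability $1-O(\eta^{1/4})$, uniformly over $\mathcal G_p$. On this event, Weyl's inequality and Proposition A.2 give
$$\hat d\le\dim\mathcal S_J\le\dim\mathcal S_{W|\mathbf X}.$$
For a fixed core, finitely many of the listed vectors span $\mathcal S_J(P)$. By interlacing, the $\dim\mathcal S_J(P)$ positive eigenvalues of every larger Gram matrix are bounded away from zero. Hence $\hat d=\dim\mathcal S_J(P)$ on the same event for large $n$.

(b) Form $P'$ from $P$ by replacing the component of $\mathbf Z$ orthogonal to $\mathcal S_J(P)$ with independent standard normal noise. By Proposition A.1, $P'\sim_kP$. Every embedding of $P'$ lies in $\mathcal G_p$ and has structural dimension at most $\dim\mathcal S_J(P)$. So $\mathbb P'_{n,p}\{\tilde d>\dim\mathcal S_J(P)\}\le\alpha$, and Theorem 4.2 completes the proof. ∎
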